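\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=black}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\F_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rlin}{R_{\mathrm{lin}}}

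\title[The zero-rate threshold of the cyclic burst metric]{The Zero-Rate Threshold of the Cyclic Burst Metric and a Cubic Law for Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a prime power $q$ and a burst length $b\geq 2$. We show that codes of positive rate in the cyclic $b$-burst metric exist precisely for relative distances below $\delta^*=(1-q^{-b})/b$. Over every field, including $\F_2$, this lies strictly beyond the point where the Gilbert--Varshamov bound vanishes. For linear codes we also determine the behavior near the threshold. Their best rate at relative distance $\delta^*-\eps$ is $\Omega(\eps^3)$ and $O(\eps^3\log(1/\eps))$, whereas the exponent is $2$ in the Hamming metric. The largest linear code of length $n$ and distance at least $\delta^*n$ has $\Theta(\sqrt n)$ words, and linear codes of distance at least $\delta^*n-\Delta$ have polynomially bounded size if and only if $\Delta=O(n^{2/3})$. The upper bounds for linear codes combine a structure theorem with an eigenvalue argument on a Hamming graph that is extracted from the code.

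\medskip

\noindent\textbf{Keywords:} burst metric, error-correcting code, zero-rate threshold, Gilbert--Varshamov bound, eigenvalue bounds.\\
\noindent\textbf{MSC:} 94B20, 94B65, 05C50
\end{abstract}

\maketitle

\section{Introduction}

This paper studies codes that correct a number of bursts proportional to their length. A burst is an error confined to $b$ consecutive positions. The cyclic $b$-burst distance between two words of $\Fq^n$, which goes back to Bridwell and Wolf~\cite{BW}, is the least number of cyclic intervals of length $b$ that cover the positions where the words differ. A code corrects $t$ bursts exactly when its minimum distance exceeds $2t$.

Abiad, Peters and Ravagnani~\cite[Section 5.2]{APR} included this metric among the test cases of their Eigenvalue Method. In the instances they computed, the spectral bounds never improved on the Singleton-type bound $q^{n-b(d-1)}$ for codes of minimum distance $d$, which comes from~\cite{BS}. That bound leaves room for codes of positive rate at every relative distance below $1/b$. On the side of constructions, interleaving stops at relative distance $(1-1/q)/b$, and the Gilbert--Varshamov bound gives nothing beyond $(q-1)/(b(q-1)+1)$. It is natural to ask where the rate actually reaches zero, and how fast it does so.

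We answer the first question for all codes and the second for linear codes, with $q$ and $b\geq 2$ fixed throughout. The rate reaches zero at
\[
\delta^*:=\frac{1-q^{-b}}{b};
\]
see Table~\ref{tab:thresholds} for a comparison. In particular, there is an interval of relative distances on which the Gilbert--Varshamov bound is off by an exponential factor, already for binary codes and bursts of length two. This part is elementary: the codes that approach $\delta^*$ are obtained by repeating each symbol of a $q^b$-ary code many times in a row.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & General $q$ and $b$ & $q=b=2$\\
\hline\hline
Interleaving & $(q-1)/(bq)$ & $1/4$\\
Gilbert--Varshamov bound & $(q-1)/(b(q-1)+1)$ & $1/3$\\
True threshold (Theorem~\ref{th:threshold}) & $(1-q^{-b})/b$ & $\mathbf{3/8}$\\
Singleton-type bound & $1/b$ & $1/2$\\
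\hline
\end{tabular}
\caption{Relative distances in the cyclic $b$-burst metric beyond which the respective rates are zero.}
\label{tab:thresholds}
\end{table}

At relative distance $\delta^*-\eps$ the construction repeats each symbol about $1/\eps$ times. Its rate is therefore of order $\eps^3$, rather than the order $\eps^2$ known from the Hamming metric. Our main result is that linear codes cannot avoid this loss. Their best rate satisfies
\[
\Omega(\eps^3)\leq \Rlin(\delta^*-\eps)\leq O\big(\eps^3\log(1/\eps)\big)
\]
(Corollary~\ref{cor:cubic}). The remaining logarithm is the same one that separates the Gilbert--Varshamov bound from the bound of McEliece, Rodemich, Rumsey and Welch (MRRW)~\cite{MRRW} in the Hamming metric. Closer to the threshold we obtain statements without a logarithmic gap. The largest linear code of minimum distance at least $\delta^*n$ has $\Theta(\sqrt n)$ words (Theorem~\ref{th:sqrt}), and the size of linear codes stays polynomial in $n$ precisely as long as the distance is at least $\delta^*n-O(n^{2/3})$ (Theorem~\ref{th:window}). We do not know whether the same laws hold for nonlinear codes.

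The proof of the upper bounds has two parts. We first show that, in a linear code whose average weight is close to $\delta^*n$, many stretches of about $1/\eps$ positions carry a linear form that can be read off from a constant fraction of the windows of length $b$ in the stretch. Some kind of repetition is thus forced, though not necessarily the one in our construction. We then use these forms as the coordinates of a Hamming graph of dimension about $\eps n$, and apply to it the eigenvalue approach to the MRRW bound due to Friedman and Tillich~\cite{FT} and to Navon and Samorodnitsky~\cite{NS}. In contrast with~\cite{APR}, the graph is chosen after the code is given.

We have not found an earlier determination of the threshold, but several lines of work are close. For a fixed number of bursts, Yu, Sun, Xu, Ge and Schwartz~\cite{YSXGS} improved the Gilbert--Varshamov bound by a factor of order $\log n$. Bitzer, Di Giusto, Ravagnani and Yaakobi~\cite{BDRY} gave asymptotic bounds for phased bursts, whose possible locations form a fixed partition of the coordinates. Concatenation, of which our construction is a very simple case, is a classical tool against bursts~\cite{ZZ}. The fact that the threshold is at most $\delta^*$ is just the Plotkin bound over an alphabet of size $q^b$, and the same constant $1-q^{-b}$ occurs for the $b$-symbol metric~\cite{YLF}. Passing to that alphabet cannot give an upper bound below order $\eps^2$, even with the recent improvements of the MRRW bound discussed in~\cite{Barg}, since Hamming-metric codes of that rate exist. Finally, zero-rate thresholds have been characterized for a broad class of adversarial channels that act symbol by symbol~\cite{WBBJ,ZBJ}, and the Z-channel shows a nonclassical exponent just above its threshold~\cite{PZ}.

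The paper is structured as follows. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:threshold} determines the threshold and compares it with the Gilbert--Varshamov bound. The structure of linear codes near the threshold is the subject of Section~\ref{sec:structure}. In Section~\ref{sec:bounds} we derive the eigenvalue bounds and show how tight they are.

\section{Preliminaries}\label{sec:prelim}

Throughout, $q$ is a prime power and $n>b\geq 2$ are integers. We put
\[
Q:=q^b,\qquad \theta:=1-1/Q,\qquad \delta^*:=\theta/b .
\]
Constants, including those implied by asymptotic notation, may depend on $q$ and $b$. For integers $i\leq j$ we write $[i,j]:=\{i,\ldots,j\}$ and call such a set an \textit{interval}.

\subsection{Coding theory}

\begin{definition}
The \textit{cyclic $b$-burst weight} $w_b(\bz)$ of $\bz\in\Fq^n$ is the least number of sets of the form $\{i,\ldots,i+b-1\}$, taken modulo $n$, whose union contains the support of $\bz$. The \textit{cyclic $b$-burst distance} between $\bx$ and $\by$ is $w_b(\bx-\by)$.
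\end{definition}

Unless we specify the Hamming metric, ``distance'' refers to this metric. For real $d$, let $A(n,d)$ be the largest cardinality of a subset of $\Fq^n$ whose distinct elements are at distance at least $d$. Let $B(n,d)$ be the same maximum taken over $\Fq$-linear subspaces. The corresponding rates are
\[
R(\delta):=\limsup_{n\to\infty}\frac{\log_q A(n,\delta n)}{n},\qquad
\Rlin(\delta):=\limsup_{n\to\infty}\frac{\log_q B(n,\delta n)}{n}.
\]

We use two classical facts on $Q$-ary codes of length $N\to\infty$ and relative Hamming distance at least $\theta-\gamma$, where $0<\gamma<\theta$; see~\cite[Section 2.10]{HP}. By the Plotkin bound, their rate is at most $\gamma/\theta+o(1)$. By the Gilbert--Varshamov bound, there are $\F_Q$-linear codes $\cD$ of this kind with
\begin{equation}\label{eq:gv}
\ln|\cD|\geq (2\gamma^2-o(1))N .
\end{equation}
Indeed, the Gilbert--Varshamov exponent, in natural units, is the relative entropy of the Bernoulli distribution with parameter $\theta-\gamma$ with respect to the one with parameter $\theta$, and this is at least $2\gamma^2$ by Pinsker's inequality. We also recall that, for each power $M>1$ of $Q$, the simplex code over $\F_Q$ with $M$ words has length $(M-1)/(Q-1)$ and relative Hamming distance $\theta M/(M-1)$.

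We will estimate weights with the \textit{greedy covering}, which scans a word from left to right and starts a new burst at every nonzero position that is not yet covered. Formally, set $s_i:=0$ for $i\leq 0$ and define functions $r_i,s_i:\Fq^n\to\{0,1\}$ for $i\in[1,n]$ by
\[
r_i(\bz):=1-\sum_{j=i-b+1}^{i-1}s_j(\bz),\qquad s_i(\bz):=r_i(\bz)\,\mathbbm{1}\{z_i\neq 0\}.
\]
Thus $r_i=1$ means that no earlier burst covers position $i$, and $s_i=1$ means that a burst starts at $i$. Any $b$ consecutive positions in $[1,n]$ contain at most one start, and
\begin{equation}\label{eq:greedy}
w_b\leq s_1+\cdots+s_n .
\end{equation}

\subsection{Graph theory}

Let $\cC\subseteq\Fq^n$ be a linear code and let $\cC^*$ be the space of linear forms on $\cC$. Probabilities and expectations of functions on $\cC$ refer to a uniformly random $\bz\in\cC$. Fix a nontrivial additive character $\psi$ of $\Fq$. The characters of $\cC$ are the functions $\chi_u(\bz):=\psi(u(\bz))$ with $u\in\cC^*$, and each $g:\cC\to\mathbb{C}$ has a unique expansion $g=\sum_u\widehat g(u)\chi_u$. We have
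\[
\E\, g=\widehat g(0),\qquad |\widehat g(u)|\leq \E|g|,\qquad \E|g|^2=\sum_u|\widehat g(u)|^2 .
\]
The numbers $|\cC|\,\widehat g(u)$ are the eigenvalues of the Cayley graph over $\cC$ with edge weights $g(\bx-\by)$. We write $g\succeq 0$ if all of them are real and nonnegative. This property is preserved by sums, products and complex conjugation, and it implies $\E\, g\geq 0$.

The \textit{Hamming graph} $H(N,q)$ has vertex set $\Fq^N$, two vertices being adjacent when they differ in exactly one coordinate.

\begin{lemma}\label{lem:hamming}
Let $\mathsf A$ be the adjacency matrix of $H(N,q)$ and let $1\leq t\leq\lceil N/2\rceil$. There is a function $f:\Fq^N\to\mathbb{R}_{\geq0}$, supported on exactly $\binom{N+1}{t}$ vertices, such that $\mathsf Af\geq\sqrt{tN/2}\,f$ pointwise.
\end{lemma}

\begin{proof}
Let $f$ equal $\sqrt t$ on the vectors of $\{0,1\}^N$ of Hamming weight $t$, equal $\sqrt{N-t+1}$ on those of Hamming weight $t-1$, and vanish elsewhere. On the support of $f$ we have $\mathsf Af=\sqrt{t(N-t+1)}\,f$, and outside it $\mathsf Af\geq 0$. It remains to note that $N-t+1\geq N/2$.
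\end{proof}

\section{The zero-rate threshold}\label{sec:threshold}

In a long nonzero word of period $b$, covering the support takes essentially as many bursts as covering every position, even if only one coordinate of the period is nonzero. Our construction rests on this observation.

\begin{lemma}\label{lem:repeat}
Let $\cD\subseteq\F_Q^N$ be an $\F_Q$-linear code of minimum Hamming distance at least $\rho N$, where $0<\rho\leq1$, and let $n\geq 2bN$. Then
\[
B\left(n,\frac{\rho n}{b}-2N\right)\geq|\cD| .
\]
\end{lemma}

\begin{proof}
Identify $\F_Q$ with $\Fq^b$ as an $\Fq$-vector space and let $m:=\lfloor n/(bN)\rfloor$. Replace each symbol $y_j$ of $\by\in\cD$ by a segment consisting of $m$ consecutive copies of $y_j\in\Fq^b$, and append zeros to reach length $n$. This map is $\Fq$-linear and injective.

For each $j$ with $y_j\neq0$, choose a nonzero coordinate of $y_j$ and mark it in the first $m-1$ copies. Marked positions in one segment are at least $b$ apart, and the last $b$ positions of every segment are unmarked. Hence no cyclic interval of length $b$ contains two marked positions. So the image of a nonzero $\by$ has weight at least
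\[
(m-1)\rho N\geq\left(\frac{n}{bN}-2\right)\rho N\geq\frac{\rho n}{b}-2N. \qedhere
\]
\end{proof}

\begin{theorem}\label{th:threshold}
We have $R(\delta)=0$ for $\delta\geq\delta^*$, and
\[
R(\delta^*-\eps)\geq\Rlin(\delta^*-\eps)\geq\frac{b^2\eps^3}{8\ln q}\qquad\text{for } 0<\eps<\delta^* .
\]
\end{theorem}

\begin{proof}
Cut each word into $\lceil n/b\rceil$ blocks of length $b$, padding the last one with zeros. The distance between two words is at most the number of blocks in which they differ. A code of minimum distance at least $\delta^*n$ is therefore a $Q$-ary code of relative Hamming distance at least $\theta-o(1)$, and its rate tends to zero by the Plotkin bound.

For the lower bound take $N:=\lfloor\eps n/4\rfloor$, $\gamma:=b\eps/2$, and a code $\cD$ as in~\eqref{eq:gv}. Then $n\geq 2bN$ and $(\theta-\gamma)n/b-2N\geq(\delta^*-\eps)n$. Lemma~\ref{lem:repeat} gives
\[
\ln B(n,(\delta^*-\eps)n)\geq(2\gamma^2-o(1))N=(b^2\eps^3/8-o(1))n. \qedhere
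\]
\end{proof}

We now compare Theorem~\ref{th:threshold} with the standard constructions. The distance of an interleaving of $b$ copies of a $q$-ary code of length $n/b$ is at most the Hamming distance of that code. By the Plotkin bound, interleaving thus gives no positive rate beyond $(q-1)/(bq)$. The Gilbert--Varshamov bound in the burst metric guarantees a code of cardinality $q^n/|\{\bz:w_b(\bz)<d\}|$, and it also stops short of $\delta^*$.

\begin{proposition}\label{prop:gv}
Let $\delta_0:=(q-1)/(b(q-1)+1)$. Then $\delta_0<\delta^*$. For each $\delta>\delta_0$, all but $o(q^n)$ vectors of $\Fq^n$ have weight less than $\delta n$.
\end{proposition}

\begin{proof}
We have $b\delta_0=1-1/(b(q-1)+1)$, and $b(q-1)+1<q^b$ by Bernoulli's inequality. Next, run the greedy covering on an infinite sequence of independent uniform symbols. The gaps between consecutive starts are independent and identically distributed. Each equals $b$ plus the number of zeros seen before the next nonzero symbol, so it has mean $b+1/(q-1)=1/\delta_0$. The claim follows from the law of large numbers and~\eqref{eq:greedy}.
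\end{proof}

So for $\delta_0<\delta<\delta^*$ the Gilbert--Varshamov bound tends to $1$, and a uniformly random nonzero linear code has minimum distance less than $\delta n$ with probability tending to $1$. Nevertheless, exponentially large linear codes of minimum distance at least $\delta n$ exist.

\section{The structure of linear codes near the threshold}\label{sec:structure}

From now on $\cC\subseteq\Fq^n$ is a linear code, and all functions of $\bz$ are restricted to $\cC$. We first split the difference between $\delta^*n$ and the weight into local contributions. We then describe the intervals on which these contributions are small.

\subsection{The loss of a window}

Let $\xi_i\in\cC^*$ be the coordinate form $\bz\mapsto z_i$. For $i\in[b,n]$ define
\[
W_i:=\operatorname{span}(\xi_{i-b+1},\ldots,\xi_i),\qquad
e_i(\bz):=\mathbbm{1}\{z_{i-b+1}=\cdots=z_i=0\},\qquad
h_i:=r_i-s_i-e_i .
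\]
Since $e_i=1$ implies $r_i=1$ and $s_i=0$, the function $h_i$ takes values in $\{0,1\}$. It equals $1$ when the window ending at $i$ is nonzero but the greedy covering leaves position $i$ uncovered. We also set
\[
G:=\sum_{i=b}^n\left(e_i-\frac1Q\right),
\]
so that $|G|\leq n$. From $e_i=|W_i|^{-1}\sum_{u\in W_i}\chi_u$ and $|W_i|\leq Q$ we obtain
\begin{equation}\label{eq:Ghat}
\widehat G(0)\geq0,\qquad \widehat G(u)\geq\frac1Q\,\big|\{i\in[b,n]:u\in W_i\}\big|\quad\text{for } u\neq0 .
\end{equation}

\begin{definition}
The \textit{loss} of $\cC$ at $i\in[b,n]$ is $\ell_i:=(|W_i|^{-1}-Q^{-1})+\E\, h_i$, a sum of two nonnegative terms. The loss of an interval $I\subseteq[b,n]$ is $\sum_{i\in I}\ell_i$.
\end{definition}

\begin{lemma}\label{lem:loss}
For every $\bz\in\cC$ we have
\begin{equation}\label{eq:loss}
G(\bz)+\sum_{i=b}^n h_i(\bz)\leq b\big(\delta^*n-w_b(\bz)\big)+2b .
\end{equation}
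In particular, the loss of $[b,n]$ is at most $b(\delta^*n-\E\, w_b)+2b$.
\end{lemma}

\begin{proof}
By the definition of $h_i$,
\begin{equation}\label{eq:window}
1-e_i-h_i=s_{i-b+1}+\cdots+s_i .
\end{equation}
Sum this over $i\in[b,n]$. The left side becomes $\theta(n-b+1)-G-\sum_ih_i$. On the right, each start in $[b,n-b+1]$ is counted $b$ times, and there are at most two other starts. By~\eqref{eq:greedy} the right side is thus at least $b(w_b-2)$. This proves~\eqref{eq:loss}, and the last claim follows by taking expectations.
\end{proof}

For $b\leq i\leq j\leq n$ with $i\equiv j \pmod b$, define
\[
F_{i,j}:=\sum_{\substack{i\leq m<j\\ m\equiv i \ (\mathrm{mod}\ b)}}(e_{m+b-1}-e_m).
\]
The next lemma says that, as long as the $h_m$ vanish, the state of the greedy covering is transported along a residue class by these functions.

\begin{lemma}\label{lem:transport}
For $i$ and $j$ as above we have $|r_j-r_i-F_{i,j}|\leq\sum_{m=i}^{j-1}h_m$ pointwise.
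\end{lemma}

\begin{proof}
Equation~\eqref{eq:window} at position $m+b-1$ gives $r_{m+b}=s_m+e_{m+b-1}+h_{m+b-1}$, while $r_m=s_m+e_m+h_m$ by definition. Subtract, and sum over $m=i,i+b,\ldots,j-b$.
\end{proof}

\subsection{Intervals of small loss}

Small loss does not force the code to look like the one in Lemma~\ref{lem:repeat}.

\begin{example}\label{ex:zero}
Let $q=b=2$. Then $h_i(\bz)=1$ exactly when a maximal run of ones of even length ends at position $i-1$. The code of all words $(a,y_1,a,y_2,a,y_3,\ldots)$ has zero loss everywhere, although half of its coordinates are free. The three-dimensional code spanned by the shifts of the sequence with period $1110100$ has zero loss at every $i\geq4$, although $\xi_i\neq\xi_{i+2}$ for all $i$.
\end{example}

In both codes some nonzero form lies in a constant fraction of the spaces $W_i$. We now show that this always happens, with constants that do not depend on the length of the interval.

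\begin{theorem}\label{th:structure}
Let $\eta:=1/(8qQ)$. There is a constant $c=c(q,b)\in(0,1)$ with the following property. If $\cC$ is a linear code and $I\subseteq[b,n]$ is an interval of loss at most $\eta$, then some nonzero $u\in\cC^*$ lies in $W_i$ for at least $c|I|$ indices $i\in I$.
\end{theorem}

\begin{proof}
Put
\[
k:=4Q^2,\qquad D:=bk(k+b)+2b,\qquad c:=\frac{1}{2q^D},
\]
and note that $c\leq1/(4bkQ)$. If $\dim W_i<b$, then $\ell_i\geq(q-1)/Q>\eta$. Hence $\dim W_i=b$ for all $i\in I$. If $|I|<4b$, any nonzero element of one of these spaces will do, so we assume $|I|\geq4b$. Let $h:=\sum_{i\in I}h_i$. Then $\Pr(h\neq0)\leq\E\, h\leq\eta$.

\smallskip
\textbf{Step 1: each $F_{i,j}$ involves few characters.}
Let $i\leq j$ be elements of $I$ that are congruent modulo $b$. As $|W_m|=Q$ for $m\in I$, we have $\E\, F_{i,j}=0$, and all Fourier coefficients of $F_{i,j}$ are integer multiples of $1/Q$. Lemma~\ref{lem:transport} gives $\E|r_j-r_i-F_{i,j}|\leq\eta$. Therefore
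\begin{equation}\label{eq:conserved}
|\E\, r_j-\E\, r_i|\leq\eta .
\end{equation}
Moreover, if $\widehat{F_{i,j}}(u)\neq0$, then the Fourier coefficient of $r_j-r_i$ at $u$ has modulus at least $1/Q-\eta\geq1/(2Q)$. Since $|r_j-r_i|\leq1$, Parseval's identity shows that $F_{i,j}$ has at most $4Q^2=k$ nonzero Fourier coefficients.

\smallskip
\textbf{Step 2: pairwise independent windows.}
Let $J$ consist of the first $\lfloor|I|/2\rfloor$ elements of $I$. For a residue $\sigma$ modulo $b$, let $J_\sigma$ be the set of elements of $J$ congruent to $\sigma$, so that $|J_\sigma|\geq|I|/(4b)$. Choose a maximal set $T\subseteq J_\sigma$ such that the spaces $W_t$ with $t\in T$ pairwise intersect trivially. By maximality, each $W_i$ with $i\in J_\sigma$ contains a nonzero element of $\bigcup_{t\in T}W_t$. If $|T|<k$, then one of these elements lies in $W_i$ for at least $|I|/(4bkQ)$ indices, and we are done.

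We may thus assume that for every $\sigma$ there is a set $T_\sigma\subseteq J_\sigma$ of $k$ indices whose spaces pairwise intersect trivially. The functions $e_t$ with $t\in T_\sigma$ are then pairwise independent, each with mean $1/Q$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Pr(e_t=0\text{ for all }t\in T_\sigma)\leq\frac Qk=\frac1{4Q}.
\end{equation}

\smallskip
\textbf{Step 3: a code word that is invisible up to position $j$.}
Let $p$ be the least element of $I\setminus J$, and let $p_\sigma$ be the element of $[p,p+b-1]\subseteq I$ congruent to $\sigma$. Let $X\subseteq\cC^*$ be the span of
\begin{itemize}
\item the forms $\xi_{p-b+1},\ldots,\xi_{p+b-1}$;
\item the spaces $W_t$, for all $\sigma$ and all $t\in T_\sigma$;
\item the forms $u$ with $\widehat{F_{t,p_\sigma}}(u)\neq0$, for all $\sigma$ and all $t\in T_\sigma$.
\end{itemize}
By Step~1, $\dim X\leq D$. If $\xi_i\in X$ for all $i\in I\setminus J$, then $W_i\subseteq X$ for all these $i$. In that case some nonzero element of $X$ lies in $W_i$ for at least $|I|/(2q^D)$ indices, and we are done.

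Otherwise let $j$ be the least element of $I\setminus J$ with $\xi_j\notin X$, so that $j\geq p+b$, and let $\sigma$ be its residue. Choose $\ba\in\cC$ with $a_j=1$ on which all forms in $X$ vanish. By the minimality of $j$, the word $\ba$ is zero on $[p-b+1,j-1]$. We claim that, for $t\in T_\sigma$, the functions
\[
e_t\qquad\text{and}\qquad F_{t,j}=F_{t,p_\sigma}+F_{p_\sigma,j}
\]
are invariant under translation by multiples of $\ba$. For $e_t$ and $F_{t,p_\sigma}$ this holds because they are combinations of characters $\chi_u$ with $u\in X$. For $F_{p_\sigma,j}$ it holds because this function depends only on the coordinates in $[p-b+1,j-1]$.

\smallskip
\textbf{Step 4: the mean of $r_j$ is almost as small as possible.}
For $i\in I$ consider the subspace
\[
U_i:=\{\bz\in\cC: z_{i-b+1}=\cdots=z_{i-1}=0\}.
\]
It has probability $q/Q$, and $r_i=1$ on $U_i$. Let $\Omega$ be the set of $\bz\in\cC$ such that $h(\bz+\lambda\ba)=0$ for all $\lambda\in\Fq$ and $e_t(\bz)=1$ for some $t\in T_\sigma$. By~\eqref{eq:cheb}, the complement of $\Omega$ has probability at most $q\eta+1/(4Q)$.

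Let $\bz\in\Omega$, with $t$ as in the definition. For every $\lambda\in\Fq$ we have $e_t(\bz+\lambda\ba)=1$, and hence $r_t(\bz+\lambda\ba)=1$. Lemma~\ref{lem:transport} and Step~3 now give
\[
r_j(\bz+\lambda\ba)=1+F_{t,j}(\bz),
\]
which does not depend on $\lambda$. Suppose that $r_j(\bz)=1$, and put $\bz':=\bz-z_j\ba$. Then $r_j(\bz')=1$ and $h_j(\bz')=0$, while $s_j(\bz')=0$ because $z'_j=0$. It follows that $e_j(\bz')=1$. Thus $\bz'\in U_j$, and since $\ba\in U_j$, also $\bz\in U_j$. We have shown that
\[
\E\, r_j\leq\frac qQ+q\eta+\frac1{4Q}.
\]
By~\eqref{eq:conserved}, every $i\in I$ congruent to $j$ then satisfies
\begin{equation}\label{eq:small}
\E\, r_i\leq\frac qQ+(q+1)\eta+\frac1{4Q}<\frac qQ+\frac1{2Q}\leq\frac54\cdot\frac qQ .
\end{equation}

\smallskip
\textbf{Step 5: the subspace $U_i$ is constant along the residue class of $j$.}
Suppose that $i,i+b\in I$ are congruent to $j$ and that $U_i\neq U_{i+b}$. As these spaces have equal dimension, $U_i\cap U_{i+b}$ is a proper subspace of $U_i$. So is $\{\bz\in U_i:z_i=0\}$, because $\dim W_i=b$. Two proper subspaces miss at least a fraction $(1-1/q)^2\geq1/4$ of $U_i$. Hence at least a quarter of the words $\bz\in U_i$ satisfy $z_i\neq0$ and $\bz\notin U_{i+b}$. For these words a burst starts at $i$, so $r_{i+b}(\bz)=1$. Since also $r_{i+b}=1$ on $U_{i+b}$, we get $\E\, r_{i+b}\geq\frac54\cdot\frac qQ$, contradicting~\eqref{eq:small}.

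Therefore $U_i=U_j$ for all $i\in I$ congruent to $j$. As $b\geq2$, the form $\xi_{j-1}$ is nonzero and vanishes on $U_j$. It thus lies in $\operatorname{span}(\xi_{i-b+1},\ldots,\xi_{i-1})\subseteq W_i$ for all these $i$, and there are at least $|I|/(2b)\geq c|I|$ of them.
\end{proof}

\subsection{Extracting a Hamming graph}

We now apply Theorem~\ref{th:structure} to many disjoint intervals. With $\eta$ and $c$ as in that theorem, put
\[
\eps_0:=\frac{\eta}{16b},\qquad \beta:=\frac{c\,\eta}{32bQ}.
\]

\begin{lemma}\label{lem:extract}
Let $1/n\leq\eps\leq\eps_0$ and $N:=\lceil\eps n\rceil$. Let $\cC\subseteq\Fq^n$ be a linear code with $|\cC|\geq1/\eps$ and minimum distance at least $(\delta^*-\eps)n$. Then there are nonzero forms $u_1,\ldots,u_N\in\cC^*$, not necessarily distinct, such that
\[
G-\frac\beta\eps\,\Phi\succeq0,\qquad\text{where}\quad \Phi:=\sum_{j=1}^N\ \sum_{\lambda\in\Fq\setminus\{0\}}\chi_{\lambda u_j}.
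\]
\end{lemma}

\begin{proof}
The zero word has probability at most $\eps$, so $\E\, w_b\geq(1-\eps)(\delta^*-\eps)n\geq(\delta^*-2\eps)n$. By Lemma~\ref{lem:loss}, the loss of $[b,n]$ is at most $2b\eps n+2b\leq4b\eps n$.

Let $L:=\lfloor\eps_0/\eps\rfloor$, so that $L\geq\eps_0/(2\eps)$. Since $n\geq1/\eps\geq1/\eps_0$, both $b$ and $L$ are at most $n/4$. Hence $[b,n]$ contains at least $n/(2L)$ disjoint intervals of length $L$. At most $4b\eps n/\eta\leq n/(4L)$ of them have loss greater than $\eta$. This leaves at least $n/(4L)\geq\eps n$ intervals, and therefore at least $N$. Theorem~\ref{th:structure} provides a form $u_j$ for the $j$-th of them.

For $u\neq0$, the coefficient $\widehat\Phi(u)$ is the number of indices $j$ such that $u$ is a multiple of $u_j$. As the intervals are disjoint, \eqref{eq:Ghat} gives $\widehat G(u)\geq(cL/Q)\widehat\Phi(u)\geq(\beta/\eps)\widehat\Phi(u)$. Finally, $\widehat G(0)\geq0=\widehat\Phi(0)$.
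\end{proof}

\section{Eigenvalue bounds and their tightness}\label{sec:bounds}

\subsection{The rate below the threshold}

Multiplication by $\Phi$ acts on the characters generated by $u_1,\ldots,u_N$ as the adjacency matrix of $H(N,q)$. This allows us to run the argument of~\cite{FT,NS} in dimension $N$ instead of $n$.

\begin{theorem}\label{th:upper}
There is a constant $K=K(q,b)$ such that, for all $n>b$ and $1/n\leq\eps\leq1/2$,
\[
\ln B\big(n,(\delta^*-\eps)n\big)\leq K(1+\eps^3n)\ln(1/\eps).
\]
\end{theorem}

\begin{proof}
Put $K_1:=72b^2/\beta^2$. If $\eps$ is bounded below by a constant, the claim follows from $B(n,d)\leq q^n$ by enlarging $K$. So we assume $\eps\leq\eps_0$ and $K_1\eps^2\leq1/2$. Let $\cC$ be a linear code of minimum distance at least $(\delta^*-\eps)n$. We may assume $|\cC|\geq1/\eps$, and we take $N$, $u_1,\ldots,u_N$ and $\Phi$ from Lemma~\ref{lem:extract}.

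Let $t:=\lceil K_1\eps^3n\rceil$ and $\Lambda:=6b\eps^2n/\beta$. Then $t\leq\lceil N/2\rceil$ and $\sqrt{tN/2}\geq\Lambda$. The function $f$ of Lemma~\ref{lem:hamming} therefore satisfies $\mathsf Af\geq\Lambda f$. For $\bv\in\Fq^N$ write $u_{\bv}:=v_1u_1+\cdots+v_Nu_N$, and define
\[
\varphi:=\sum_{\bv\in\Fq^N}f(\bv)\,\chi_{u_{\bv}} .
\]
Then $\varphi\succeq0$ and $(\Phi-\Lambda)\varphi=\sum_{\bv}(\mathsf Af-\Lambda f)(\bv)\chi_{u_{\bv}}\succeq0$. Consequently
\[
(G-6b\eps n)|\varphi|^2=\Big(G-\frac\beta\eps\Phi\Big)\varphi\overline\varphi+\frac\beta\eps\,(\Phi-\Lambda)\varphi\,\overline\varphi\succeq0 ,
\]
so this function has nonnegative mean. On the other hand, \eqref{eq:loss} gives $G(\bz)\leq b\eps n+2b\leq3b\eps n$ for every nonzero $\bz\in\cC$. Combining the two facts, we find
\begin{equation}\label{eq:ratio}
3b\eps n\,\E|\varphi|^2\leq\E\big[(G-3b\eps n)|\varphi|^2\big]\leq\frac{n\,|\varphi(\bzero)|^2}{|\cC|}.
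\end{equation}

Since $f\geq0$, Parseval's identity gives $\E|\varphi|^2\geq\sum_{\bv}f(\bv)^2$, whether or not the forms $u_{\bv}$ are distinct. By the Cauchy--Schwarz inequality, $|\varphi(\bzero)|^2\leq\binom{N+1}{t}\sum_{\bv}f(\bv)^2$. Using $N+1\leq3\eps n$ and $K_1\geq3\mathrm e$, we conclude from~\eqref{eq:ratio} that
\[
|\cC|\leq\frac1\eps\binom{N+1}{t}\leq\frac1\eps\left(\frac{3\mathrm e\,\eps n}{K_1\eps^3n}\right)^{t}\leq\eps^{-(2t+1)} .
\]
As $2t+1\leq2K_1\eps^3n+3$, the theorem follows.
\end{proof}

Letting $n\to\infty$ and recalling Theorem~\ref{th:threshold}, we obtain the cubic law.

\begin{corollary}\label{cor:cubic}
For $0<\eps<\delta^*$, the rate of linear codes satisfies
\[
\frac{b^2}{8\ln q}\,\eps^3\leq\Rlin(\delta^*-\eps)\leq\frac{K}{\ln q}\,\eps^3\ln(1/\eps).
\]
\end{corollary}

\subsection{Linear codes at the threshold}

In the Hamming metric, simplex codes reach the Plotkin point with a number of words proportional to their length. In the burst metric, the order of magnitude for linear codes is the square root of the length.

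\begin{theorem}\label{th:sqrt}
We have $B(n,\delta^*n)=\Theta(\sqrt n)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $n$ be large. For the lower bound, let $M$ be the largest power of $Q$ that is at most $\sqrt{\delta^*n/2}$. The simplex code over $\F_Q$ with $M$ words has length less than $M$ and relative Hamming distance at least $\theta(1+1/M)$. Lemma~\ref{lem:repeat} turns it into a linear code in $\Fq^n$ of minimum distance at least $\delta^*n+\delta^*n/M-2M\geq\delta^*n$.

For the upper bound, let $\cC$ be a linear code of minimum distance at least $\delta^*n$, and now put $M:=|\cC|$. It suffices to treat the case $1/\eps_0\leq M\leq n$. Indeed, a code with more than $n$ words has a linear subcode whose size lies between $n/q$ and $n$, and the bound below excludes this for large $n$.

By~\eqref{eq:loss}, we have $-n\leq G(\bz)\leq2b$ for all nonzero $\bz\in\cC$. So only the zero word can contribute a positive term to $\E[(G-2b)(G+n)]$, and this expectation is at most $2n^2/M$. Since $\E\, G\geq0$ and $n\geq2b$, it follows that
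\[
\E\, G^2\leq\frac{2n^2}{M}+2bn\leq\frac{(2b+2)n^2}{M}.
\]
Now apply Lemma~\ref{lem:extract} with $\eps=1/M$. The coefficients $\widehat\Phi(u)$ are nonnegative integers whose sum is at least $N\geq n/M$. Hence
\[
\E\, G^2=\sum_u\widehat G(u)^2\geq\beta^2M^2\sum_u\widehat\Phi(u)^2\geq\beta^2Mn .
\]
The two estimates give $M\leq\beta^{-1}\sqrt{(2b+2)n}$.
\end{proof}

Lastly, we determine how far below the threshold the size of linear codes remains polynomial.

\begin{theorem}\label{th:window}
Let $(\Delta_n)$ be a sequence of nonnegative reals. Then $B(n,\delta^*n-\Delta_n)$ is bounded by a polynomial in $n$ if and only if the sequence $\Delta_n/n^{2/3}$ is bounded.
\end{theorem}

\begin{proof}
If $\Delta_n\leq an^{2/3}$ for some $a\geq1$, then Theorem~\ref{th:upper} with $\eps=an^{-1/3}$ gives $B(n,\delta^*n-\Delta_n)\leq n^{K(1+a^3)}$ for large $n$.

Conversely, fix a positive integer $j$, let $n$ be large, and let $P$ be the largest power of $Q$ that is at most $n^{1/3}$. Concatenate the Reed--Solomon code of length $P$ and dimension $j+1$ over $\F_P$ with the simplex code over $\F_Q$ with $P$ words. The result is an $\F_Q$-linear code with $P^{j+1}$ words, length at most $P^2$, and relative Hamming distance at least $\theta(1-j/P)$. Since $P>n^{1/3}/Q$, Lemma~\ref{lem:repeat} yields
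\[
B\big(n,\delta^*n-(jQ+2)n^{2/3}\big)\geq\big(n^{1/3}/Q\big)^{j+1}.
\]
If $\Delta_n/n^{2/3}$ is unbounded, then for every $j$ the right side is a lower bound on $B(n,\delta^*n-\Delta_n)$ for infinitely many $n$. So no polynomial bound holds.
\end{proof}

\begin{remark}
The upper bounds of this section are proved for linear codes only. For arbitrary codes, the reduction to $Q$-ary codes in the proof of Theorem~\ref{th:threshold} and the $Q$-ary MRRW bound~\cite[Section 2.10]{HP} give $R(\delta^*-\eps)=O(\eps^2\log(1/\eps))$, and we do not improve on this. In view of Corollary~\ref{cor:cubic}, either $R(\delta^*-\eps)=\eps^{3+o(1)}$ as $\eps\to0$, or there are relative distances at which nonlinear codes achieve a strictly larger rate than all linear codes. We leave open which alternative holds.
\end{remark}

\end{document}
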